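# Normalization Is Not Enough: A Sharp Condition-Number Threshold for the Straight-Through Estimator in 1-bit Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Xin and Yin proved that the straight-through estimator (STE) recovers a two-layer teacher network with binary weights and activations from white Gaussian data. Their experiments suggest that normalization extends this success to other data. We determine how much correlation their guarantee tolerates: it holds for every Gaussian covariance of condition number at most $\kappa$ if and only if $\kappa\le 9$. Below $9$, the rounded average of the iterates equals the teacher with $O(n^2)$ samples in dimension $n$, from every initialization. Above $9$, we construct normalized data on which one weight stays wrong forever, with infinitely many noiseless samples and from an open set of initializations. At a larger condition number, still independent of $n$, failure becomes typical. For a normalized random factor model, almost every teacher, zero or Gaussian initialization, and any sample size above a multiple of $n$, about half of the weights are wrong at every iteration. Rounding the long-run average does not repair them.

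**Keywords.** quantization, straight-through estimator, correlated data, normalization

**MSC codes.** 68T07, 68Q32, 90C26

## 1 Introduction

The loss of a binarized network is piecewise constant, so its gradient gives no search direction. The straight-through estimator [2, 3] supplies one by substituting derivatives in the backward pass. When both weights and activations are binary, two such substitutions act together.

Jeong, Xin and Yin [9] analyzed this dual STE on a two-layer network with a planted binary filter $w^*\in\mathbb R^n$ and standard Gaussian inputs. With $O(n^2)$ samples, the rounded average of the iterates equals $w^*$ after a number of steps that does not grow with the sample size. With $O(n^4)$ samples, the iterates visit $w^*$ infinitely often. They also observed that the method fails on uncentered data and improves once the features are standardized.

Standardization leaves correlations in place, and image patches and token embeddings are correlated. Nor can one reduce to the white case by a change of variables, since the filter would cease to be binary. We therefore ask how far the guarantees of [9] extend to inputs $\mathcal N(0,\Sigma)$. Either substitution alone works for every positive definite $\Sigma$ (Remark 2). Together, they have a sharp limit that does not depend on the dimension.

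### 1.1 Contributions

- We prove recovery with $O(n^2)$ samples for every covariance of condition number less than $9$, and with finitely many samples at $9$ (Theorem 1). The coordinate-wise argument of [9] is unavailable here, since even the expected update can push a wrong weight further away.
- We show that $9$ cannot be increased, even when all features have mean zero and variance one and all pairwise correlations are $o(n^{-1/2})$ (Theorem 2).
- We show that on normalized factor-model data of bounded condition number, the iterates from the usual initializations remain nearly orthogonal to a typical teacher for all time (Theorem 3).

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and set $\operatorname{sign}(0)=1$. For $\Sigma\succ0$, let $\kappa(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$ and
$$\langle x,y\rangle_\Sigma=x^\top\Sigma y,\qquad \|x\|_\Sigma^2=\langle x,x\rangle_\Sigma,\qquad \hat x=x/\|x\|_\Sigma .$$
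A *correlation matrix* is such a $\Sigma$ with unit diagonal. The indicator vector of a set $S$ is $\mathbf 1_S$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between occurrences.

## 2 Background and Related Work

**Straight-Through Estimator.** Yin et al. [15] justified the ReLU STE for binary activations and real weights. Long, Yin and Xin [11] proved recurrence of the optimum for the fully quantized population iteration, and [9] gave the finite-sample theory. These works assume white Gaussian inputs, as does the high-dimensional analysis in [8]. Eamaz [7] allows general data, in results on wide networks and on the last layer. To our knowledge, no recovery theorem or threshold was known for the model of [9] with correlated inputs.

**Counterexamples.** The closest earlier construction is [11, Example 1], an orbit of period three that avoids the optimum for white data and a *non-binary* teacher. We borrow its device of letting coordinates flip in turn. Our teacher is binary, so the expected update vanishes at the optimum and the oscillation has to sustain itself. Eamaz [6] gives a three-point data set on which STE training of a wide three-layer network fails over a horizon that grows with the width.

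**Dual Averaging and Fluid Limits.** The weight update is a form of dual averaging [1, 5], and our potential is the standard one for that method; see also [7]. We combine it with occupation times, as in [9], and with the fluid-limit method of queueing theory [4].

**1-bit Compressed Sensing.** The uniform estimate in Lemma 4(a) adapts an argument of Plan and Vershynin [13].

## 3 Problem Setup

We use the model of [9] and change only the input covariance. Let $n\ge2$, $\mathbb Q_1=\{\pm1/\sqrt n\}^n$, $\mathcal Q(x)=\operatorname{sign}(x)/\sqrt n$ and $\theta(s)=1_{\{s\ge0\}}$. The label of an input $Z\in\mathbb R^{m\times n}$ is
$$y=v^\top\theta(Zw^*)+\xi,$$
where $v\ne0$ is known and $w^*\in\mathbb Q_1$ is to be recovered. We observe $N$ independent pairs $(Z^{(i)},y^{(i)})$.

**Assumption 1 (Input Data).** The rows of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$.

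**Assumption 2 (Label Noise).** The noise $\xi$ is centered and independent of $Z$, with sub-Gaussian norm at most $K_\xi$. It may be zero.

The dependence on $v$ and on the noise enters through the same factor as in [9],
$$\nu=\|v\|_1(\|v\|_1+K_\xi)/\|v\|^2\ge1 .$$

### 3.1 STE-Gradient Method

The surrogate gradient of the squared loss under the ReLU STE is
$$\tilde\nabla L(w)=\frac1N\sum_{i=1}^N (Z^{(i)})^\top\big(\theta(Z^{(i)}w)\odot v\big)\big(v^\top\theta(Z^{(i)}w)-y^{(i)}\big).$$
Starting from $x^0$ and $w^0=\mathcal Q(x^0)$, the method computes
$$x^t=x^{t-1}-\eta_t\tilde\nabla L(w^{t-1}),\qquad w^t=\mathcal Q(x^t),\qquad \overline w^T=\frac1T\sum_{t=1}^Tw^t. \tag{1}$$
The *population iteration* uses $\mathbb E\tilde\nabla L$ in place of $\tilde\nabla L$.

**Assumption 3 (Step Size).** The steps are positive and nonincreasing, $\sum_t\eta_t=\infty$, and $\eta_{t+1}/\eta_t\to1$.

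Assumptions 1–3 are in force throughout.

## 4 Main Results

### 4.1 Ergodic Convergence up to Condition Number 9

**Theorem 1.** *Let $\kappa=\kappa(\Sigma)<9$, $0<\varepsilon\le1/\sqrt n$, and*
$$N\ge \frac{C\nu^2n}{(9-\kappa)^2\varepsilon^2}.$$
*With probability at least $1-2e^{-n}$, for every $x^0$ and every step-size schedule,*
$$\|\overline w^T-w^*\|<\varepsilon\quad\text{and}\quad\mathcal Q(\overline w^T)=w^*\qquad\text{for all }T\ge T_0.$$
*The time $T_0$ depends on $\Sigma,w^*,v,\varepsilon,x^0$ and the schedule, but not on $N$ or the sample. If $\kappa=9$, the same holds for $N\ge N_0(\Sigma,w^*,\nu,\varepsilon)$. In both cases the conclusion also holds for the population iteration.*

The choice $\varepsilon=1/\sqrt n$ gives the sample size $O(\nu^2n^2)$ of [9] for each fixed $\kappa<9$. Recurrence extends as well. Every $w\in\mathbb Q_1\setminus\{w^*\}$ has $\langle w^*,w^*-w\rangle\ge2/n$, so for $\varepsilon=1/n$ more than half of the first $T$ iterates equal $w^*$.

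### 4.2 Non-Convergence beyond Condition Number 9

**Theorem 2.** *Let $\kappa>9$, let $n$ be sufficiently large, and let $w^*\in\mathbb Q_1$. There is a correlation matrix $\Sigma$, with $\kappa(\Sigma)<\kappa$ and off-diagonal entries $O(n^{-7/12})$, that has the following property. For every $v$ and every constant step size $\eta$, there is a nonempty open set of initializations, with $\|x^0\|_\infty\le C\eta\|v\|^2/\sqrt n$, from each of which:*

1. *The population iteration satisfies $w^t_1=-w_1^*$ for all $t$. In particular, $w^t\ne w^*$ and $\mathcal Q(\overline w^T)\neq w^*$ for all $t$ and $T$.*
2. *For $N\ge n$, with probability at least $1-2e^{-n}$, iteration (1) produces the same $w^t$ for all $t\le c'\sqrt N$. Here $c'>0$ does not depend on $N$.*

Part 2 rules out any recovery time independent of $N$. Thus Theorem 1 is false above $9$ in both its population and finite-sample forms.

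### 4.3 Non-Convergence for Typical Teachers

Theorem 2 uses designed initializations, and its finite-sample part has a finite horizon. A larger constant condition number removes both restrictions.

Let $r=\lceil\alpha n\rceil$, and let $G\in\mathbb R^{n\times r}$ and $g\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Consider the normalized model with $r$ factors,
$$\Sigma=\frac{GG^\top+D}{\alpha+\delta}, \tag{2}$$
where $D$ is the diagonal matrix that makes every $\Sigma_{jj}=1$.

**Theorem 3.** *There is a universal $\alpha_0>0$ for which the following holds. Fix $0<\alpha\le\alpha_0$ and $0<\delta\le\alpha^{18}$. Let $n\ge n_0(\alpha,\delta)$, let $|\langle w^*,\mathcal Q(0)\rangle|\le1/2$, and let $N\ge C\nu^2\alpha^{-18}n$. With probability at least $1-e^{-c(\alpha,\delta)n}$ over $G$, $g$ and the sample:*

1. *The matrix (2) is a correlation matrix with $\kappa(\Sigma)\le10/\delta$.*
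2. *For every initialization $x^0=sg$ with $s\ge0$, and every step-size schedule,*
$$\sup_{t\ge1}|\langle w^t,w^*\rangle|\le C\alpha^{1/4},\qquad \limsup_{T\to\infty}|\langle\mathcal Q(\overline w^T),w^*\rangle|\le C\alpha^{1/16}.$$

The condition on $w^*$ excludes at most a fraction $2e^{-n/8}$ of teachers. The initializations include zero and Gaussian initialization at any scale. The fraction of wrong signs in $w$ is $(1-\langle w,w^*\rangle)/2$, so it is as close to one half as we wish when $\alpha$ is small.

## 5 Proof Ideas and Proofs

This section proves the three theorems. The proofs of two probabilistic lemmas are deferred to the appendices.

### 5.1 $\ell_2$ Concentration Bound for the STE-Gradient

Define
$$F_N(w)=-\frac{2\sqrt{2\pi}}{\|v\|^2}\tilde\nabla L(w),\qquad F(w)=\Sigma(\hat w^*-\hat w).$$

**Lemma 1.** *We have $\mathbb EF_N=F$. For $N\ge n$, with probability at least $1-2e^{-n}$,*
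$$\max_{w\in\mathbb Q_1}\|F_N(w)-F(w)\|\le\|\Sigma\|^{1/2}\Delta,\qquad\Delta:=C\nu\sqrt{n/N}.$$

From now on we absorb the factor $\|v\|^2/(2\sqrt{2\pi})$ into the steps, so that $x^t=x^{t-1}+\eta_tF_N(w^{t-1})$. Multiplying $\Sigma$ by a positive scalar also just rescales the steps.

To see what correlation changes, write
$$F(w)=\frac{\Sigma(\lambda w^*-w)}{\|w\|_\Sigma},\qquad\lambda=\frac{\|w\|_\Sigma}{\|w^*\|_\Sigma}. \tag{3}$$
For white data, $\lambda=1$ throughout $\mathbb Q_1$. Otherwise, oscillating weights can make $\lambda>1$. The target $\lambda w^*$ then lies outside the cube, and its $\Sigma$-nearest point in the cube need not be $w^*$. Fractional coordinates of that point cause further oscillation. The number $9$ marks where this feedback can first sustain itself.

We will also use the identity
$$\langle w^*,F(w)\rangle=\|w^*\|_\Sigma\big(1-\langle\hat w,\hat w^*\rangle_\Sigma\big)\ \ge\ \frac{\min_{s\in\mathbb R}\|w^*-sw\|_\Sigma^2}{2\|w^*\|_\Sigma}, \tag{4}$$
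where the inequality is $1-\cos\phi\ge\frac12\sin^2\phi$.

**Remark 1.** The instances in Theorems 2 and 3 are easy for other methods. Since $F(w)+F(-w)=2\Sigma\hat w^*$, Lemma 1 gives $\mathcal Q\big(\Sigma^{-1}(F_N(w)+F_N(-w))\big)=w^*$ once $N\ge C\nu^2\kappa(\Sigma)^2n^2$.

### 5.2 Finite-Sample Convergence Analysis

#### 5.2.1 The Averaged Drift

For a probability measure $\pi$ on $\mathbb Q_1$, put
$$d_\pi=w^*-\mathbb E_\pi w,\qquad\lambda_\pi=\frac{\mathbb E_\pi\|w\|_\Sigma}{\|w^*\|_\Sigma},\qquad J(\pi)=\langle d_\pi,\ \lambda_\pi w^*-\mathbb E_\pi w\rangle_\Sigma .$$

**Lemma 2.** *If $I\preceq\Sigma\preceq\kappa I$ and $\kappa\le9$, then*
$$J(\pi)\ge\frac{9-\kappa}{8\kappa}\|d_\pi\|^2.$$
*Moreover, $J(\pi)>0$ whenever $d_\pi\ne0$, including when $\kappa=9$.*

*Proof.* Assume $d=d_\pi\ne0$, and set $u=d/\|d\|$. The number $\rho=\langle w^*,u\rangle$ lies in $(0,1]$. For each $w\in\mathbb Q_1$,
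$$\|w\|_\Sigma\|w^*\|_\Sigma-\langle w,w^*\rangle_\Sigma=\tfrac12\min_{t>0}\|tw-t^{-1}w^*\|_\Sigma^2. \tag{5}$$
The right side is monotone in $\Sigma$, so it lies between $1-\langle w,w^*\rangle$ and $\kappa(1-\langle w,w^*\rangle)$. Averaging over $\pi$ gives some $\sigma\in[1,\kappa]$ with
$$\|w^*\|_\Sigma^2(\lambda_\pi-1)=\sigma\langle w^*,d\rangle-\langle w^*,d\rangle_\Sigma .$$
Since $J(\pi)=\|d\|_\Sigma^2+(\lambda_\pi-1)\langle w^*,d\rangle_\Sigma$, it follows that
$$\frac{\|w^*\|_\Sigma^2J(\pi)}{\|d\|^2}=\Big(\|w^*\|_\Sigma^2\|u\|_\Sigma^2-\langle w^*,u\rangle_\Sigma^2\Big)+\sigma\rho\,\langle w^*,u\rangle_\Sigma .$$

Restrict the quadratic form $\Sigma$ to a plane containing $w^*$ and $u$, and let $1\le\ell_1\le\ell_2\le\kappa$ be its eigenvalues there. The Gram determinant in parentheses equals $\ell_1\ell_2(1-\rho^2)$. By polarization,
$$\langle w^*,u\rangle_\Sigma\ge\frac{\ell_1(1+\rho)-\ell_2(1-\rho)}2\ge\ell_1\ell_2\Big(\frac{1+\rho}{2\kappa}-\frac{1-\rho}2\Big).$$
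Substituting and regrouping,
$$\frac{\|w^*\|_\Sigma^2J(\pi)}{\ell_1\ell_2\|d\|^2}\ge\Big(1-\frac\sigma\kappa\Big)(1-\rho^2)+\frac\sigma\kappa\Big(1-\frac{\kappa-1}2\rho(1-\rho)\Big). \tag{6}$$
The first claim follows from $\rho(1-\rho)\le1/4$, $\sigma\ge1$ and $\|w^*\|_\Sigma^2\le\ell_1\ell_2$.

For $\kappa=9$, the right side of (6) is positive unless $\rho=1/2$ and $\sigma=9$. If $\sigma=9$, then for each $w$ in the support of $\pi$ the quantity (5) equals $9(1-\langle w,w^*\rangle)$, which is at least $\frac12\|w-w^*\|_\Sigma^2$. The minimum in (5) is then attained at $t=1$, so $\|w\|_\Sigma=\|w^*\|_\Sigma$. Hence $\lambda_\pi=1$ and $J(\pi)=\|d\|_\Sigma^2>0$. ∎

#### 5.2.2 Occupation Time Analysis

Fix a positive function $\omega$ on $\mathbb Q_1$, and let $\tilde\pi$ be the probability measure proportional to $\omega\pi$.

**Lemma 3.** *Fix $\omega$, $0<a\le1$, $M>0$, $0<\varepsilon\le1/\sqrt n$, $x^0$ and a step-size schedule. There is a $T_0$ with the following property. Suppose that $f:\mathbb Q_1\to\mathbb R^n$ satisfies $\max_w\|f(w)\|\le M$ and*
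$$\langle d_{\tilde\pi},\mathbb E_\pi f\rangle\ge a\big(\|d_\pi\|^2-\varepsilon^2/4\big)\quad\text{for every }\pi. \tag{7}$$
*Then the iteration $x^t=x^{t-1}+\eta_tf(w^{t-1})$, $w^t=\mathcal Q(x^t)$, satisfies $\|\overline w^T-w^*\|<\varepsilon$ for all $T\ge T_0$.*

*Proof.* We use the potential
$$\Phi(x)=\frac{\|x\|_1}{\sqrt n}-\langle w^*,x\rangle=\frac2{\sqrt n}\sum_{j:\,x_jw_j^*<0}|x_j| .$$

**Step 1: One window.** We claim that there is an integer $K$ such that, for every $f$ as above, every starting point, every $h>0$ and any $K$ step sizes in $[(1-1/K)h,h]$,
$$\Phi(x^K)-\Phi(x^0)\le-aKh\,(E-\varepsilon^2/2),\qquad E:=\Big\|w^*-\frac1K\sum_{t=0}^{K-1}w^t\Big\|^2. \tag{8}$$

Suppose instead that each $K$ has a counterexample, with field $f_K$ and error $E_K$. By homogeneity we may take $Kh=1$. Each coordinate then moves by at most $M$. Clipping the starting coordinates to $[-M-1,M+1]$ changes neither the signs nor the increment of $\Phi$, so we may assume the starting points are bounded.

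For $s\in[0,1]$, let $x_K(s)$ be the linear interpolation with $x_K(t/K)=x^t$. Let $\Pi_K(s)$ be the measure that gives $w$ the mass $\int_0^s1\{w^{\lfloor Ku\rfloor}=w\}\,du$. These paths are uniformly Lipschitz. Along a subsequence, $x_K\to x$ and $\Pi_K\to\Pi$ uniformly, and $f_K$ converges to a field $f$ satisfying (7). The limits obey
$$x(s)=x(0)+\sum_w\Pi(s)(w)f(w).$$
Thus, for almost every $s$, the derivative $\pi_s=\Pi'(s)$ is a probability measure and $x'(s)=\mathbb E_{\pi_s}f$.

If $x_j(s)\ne0$, uniform convergence shows that $\pi_s$, and hence $\tilde\pi_s$, is supported on $\{w:w_j=\mathcal Q(x(s))_j\}$. At almost every $s$ with $x_j(s)=0$, the derivatives of $x_j$ and $|x_j|$ both vanish. Therefore, almost everywhere,
$$\frac d{ds}\Phi(x(s))=-\langle d_{\tilde\pi_s},x'(s)\rangle\le-a\big(\|d_{\pi_s}\|^2-\varepsilon^2/4\big).$$
Since $E_K\to\|\int_0^1d_{\pi_s}\,ds\|^2$, Jensen's inequality gives
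$$\Phi(x(1))-\Phi(x(0))\le-a\big(\lim E_K-\varepsilon^2/4\big).$$
This contradicts the failure of (8) along the subsequence.

**Step 2: Bounding the potential.** Let $B=2M\sqrt n$. Choose $t_0$ so that
$$\frac{\eta_{t+K}}{\eta_t}\ge1-\min\Big\{\frac1K,\frac a{n(B+2)}\Big\}\qquad\text{for }t>t_0.$$
Put $t_i=t_0+iK$, $h_i=\eta_{t_i+1}$, $q_i=h_{i+1}/h_i$ and $U_i=\Phi(x^{t_i})/(Kh_i)$. Let $E_i$ now denote the error of the window starting at $t_i$. Then (8) reads
$$q_iU_{i+1}\le U_i-a(E_i-\varepsilon^2/2). \tag{9}$$

If $U_i>B$, some wrong coordinate has magnitude greater than $MKh_i$ and stays wrong throughout the window. In that case $E_i\ge4/n$, and $\Phi$ decreases by at least $3aKh_i/n$. Now $\sum_ih_i=\infty$, and $\Phi(x^{t_0})$ is bounded independently of $f$. So there is an $i_1$, independent of $f$, such that $U_i\le B$ for some $i\le i_1$.

If $U_i\le B+2$, the right side of (9) is at most
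$$\max\{B+\tfrac12,\ B+2-3a/n\}\le B+2-a/n\le q_i(B+2).$$
By induction, $U_i\le B+2$ for all $i\ge i_1$.

**Step 3: Averaging.** For $i\ge i_1$, inequality (9) gives
$$a(E_i-\varepsilon^2/2)\le U_i-U_{i+1}+(B+2)(1-q_i).$$
Since $q_i\to1$, the running averages of $E_i$ are at most $\varepsilon^2/2+o(1)$, uniformly in $f$. The vector $\overline w^T$ is within $O(1/T)$ of an average of window means. Convexity now gives $\|\overline w^T-w^*\|^2\le\varepsilon^2/2+o(1)$, again uniformly in $f$. ∎

*Proof of Theorem 1.* Scale $\Sigma$ so that $I\preceq\Sigma\preceq\kappa I$, and take $\omega(w)=1/\|w\|_\Sigma\in[1/3,1]$. By (3) and Lemma 2,
$$\langle d_{\tilde\pi},\mathbb E_\pi F\rangle=(\mathbb E_\pi\omega)\,J(\tilde\pi)\ge J(\tilde\pi)/3. \tag{10}$$
We have $\tilde\pi\ge\pi/3$, and each $w_j^*-w_j$ has a fixed sign on $\mathbb Q_1$. Hence $\|d_{\tilde\pi}\|\ge\|d_\pi\|/3$.

Suppose that $\kappa<9$, and let $\mu=(9-\kappa)/216$. On the event of Lemma 1,
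$$\langle d_{\tilde\pi},\mathbb E_\pi F_N\rangle\ge\mu\|d_{\tilde\pi}\|^2-3\Delta\|d_{\tilde\pi}\|\ge\frac\mu2\|d_{\tilde\pi}\|^2-\frac{9\Delta^2}{2\mu}\ge\frac\mu{18}\Big(\|d_\pi\|^2-\frac{81\Delta^2}{\mu^2}\Big).$$
The bound on $N$ ensures that $\Delta\le\mu\varepsilon/18$. Lemma 3 then applies with $a=\mu/18$ and $M=7$.

For $\kappa=9$, the left side of (10) is continuous and nonnegative. It is positive on the compact set $\{\pi:\|d_\pi\|\ge\varepsilon/4\}$. It is therefore at least $a(\|d_\pi\|^2-\varepsilon^2/16)$ for some $a\in(0,1]$. Replacing $F$ by $F_N$ costs at most $6\Delta$, so (7) holds once $\Delta\le a\varepsilon^2/32$.

The population iteration is the case $\Delta=0$. Finally, $\|\overline w^T-w^*\|<1/\sqrt n$ implies $\mathcal Q(\overline w^T)=w^*$. ∎

**Remark 2.** Neither substitution alone has such a threshold. With binary weights and a linear activation, the population field is a positive multiple of $\Sigma(w^*-w)$. It satisfies (7) with $\omega\equiv1$ for every $\Sigma\succ0$.

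With binary activations and nonzero real weights $w^t=w^{t-1}+\eta F(w^{t-1})$, the perceptron argument [12] applies. From $\langle w,F(w)\rangle\le0$ we get $\|w^T\|=O(\sqrt T)$. Summing the identity in (4) then gives $\frac1T\sum_{t<T}\|\hat w^t-\hat w^*\|_\Sigma^2=O(T^{-1/2})$.

### 5.3 A Self-Sustaining Oscillation

The extremal value $\rho=1/2$ in (6) suggests letting one quarter of the coordinates oscillate. We do so, and use the oscillation to hold one further coordinate at the wrong sign.

*Proof of Theorem 2.* The orbit below never meets a coordinate hyperplane. By flipping the signs of coordinates, we may therefore assume $w^*=\mathbf 1/\sqrt n$.

**Step 1: The covariance.** Let $p=\lfloor(n/4)^{1/3}\rfloor$. Split $\{2,\dots,n\}$ into a set $A$ of size $p^3$ and a set $B$ of size $(3+o(1))p^3$. Split $A$ into groups $A_1,\dots,A_p$ of size $p^2$, and let $b=3\cdot\mathbf 1_A+\mathbf 1_B$. For $\gamma\in[0.8,0.95]$, define a symmetric matrix with unit diagonal by
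$$\Sigma_{ij}=-\frac{\gamma b_ib_j}{12p^3}\quad(i\ne j\text{ in }A\cup B),\qquad\Sigma_{1j}=-p^{-7/4}\quad(j\in A),\qquad\Sigma_{1j}=0\quad(j\in B).$$
All error terms below are uniform in $\gamma$. The off-diagonal part of the first row has norm $p^{-1/4}$, so
$$\big\|\Sigma-(I-\gamma bb^\top/\|b\|^2)\big\|=o(1).$$
Thus $\Sigma\succ0$ for large $n$, and $\kappa(\Sigma)=1/(1-\gamma)+o(1)$.

**Step 2: The drift.** Let $S_i=\{1\}\cup A_i$ and $s^i=\mathbf 1-2\cdot\mathbf 1_{S_i}$. By symmetry, $R=\|s^i\|_\Sigma$ does not depend on $i$. By (3),
$$R\,F(s^i/\sqrt n)=(\lambda-1)\Sigma\mathbf 1+2\Sigma\mathbf 1_{S_i},\qquad\lambda=R/\|\mathbf 1\|_\Sigma. \tag{11}$$
Direct summation gives the following entries.

| coordinate | $\Sigma\mathbf 1$ | $\Sigma\mathbf 1_{S_i}$ |
|---|---|---|
| $1$ | $1-p^{5/4}$ | $1-p^{1/4}$ |
| in $A_i$ | $1-\frac{3\gamma}2+o(1)$ | $-\frac{3\gamma}{4p}-p^{-7/4}+1+\frac{3\gamma}{4p^3}$ |
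| in $A\setminus A_i$ | same as in $A_i$ | $-\frac{3\gamma}{4p}-p^{-7/4}$ |
| in $B$ | $1-\frac\gamma2+o(1)$ | $-\frac\gamma{4p}$ |

It follows that $\|\mathbf 1\|_\Sigma^2=(4-3\gamma+o(1))p^3$ and
$$R^2-\|\mathbf 1\|_\Sigma^2=4\,\mathbf 1_{S_i}^\top(\Sigma\mathbf 1_{S_i}-\Sigma\mathbf 1)=(6\gamma+o(1))p^2.$$
Hence
$$p(\lambda-1)=\chi(\gamma)+o(1),\qquad\chi(\gamma):=\frac{3\gamma}{4-3\gamma}.$$
On $A\setminus A_i$, the vector (11) has a common value $-h$, where
$$ph=\tfrac{3\gamma}2-\chi(\gamma)\big(1-\tfrac{3\gamma}2\big)+o(1)=\chi(\gamma)+o(1).$$
On $A_i$, its value is exactly $-h+2+3\gamma/(2p^3)$.

The quantity $h$ is continuous in $\gamma$, and $\chi(0.8)<2<\chi(0.95)$. For large $n$ we can therefore choose $\gamma$ so that
$$ph=2+3\gamma/(2p^3)$$
holds exactly. Then $\chi(\gamma)\to2$, so $\gamma\to8/9$ and $\kappa(\Sigma)\to9$. With this choice, (11) equals
$$\begin{cases}(p-1)h&\text{on }A_i,\\-h&\text{on }A\setminus A_i,\\(2/3+o(1))/p>0&\text{on }B,\\-(4+o(1))p^{1/4}<0&\text{at coordinate }1.\end{cases}$$

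**Step 3: The orbit.** Let $\ell=\eta h/R>0$, and start in the open set
$$x_1<0,\qquad x_j>0\ \ (j\in B),\qquad(i-2)\ell<x_j<(i-1)\ell\ \ (j\in A_i).$$
Since $p\ell=O(\eta/\sqrt n)$, we may intersect this set with the interior of the cube in the statement.

Here $\mathcal Q(x)=s^1/\sqrt n$. One step moves $A_1$ into the interval of $A_p$, and moves $A_i$ into the interval of $A_{i-1}$ for $i\ge2$. It also decreases $x_1$ and increases $x_j$ for $j\in B$. The same inequalities then hold with the groups relabelled cyclically. By induction, $x_1^t<0$ for all $t$, which proves part 1.

The coordinates in $A$ have period $p$, and all others move away from zero. So the whole orbit keeps some distance $c''>0$ from the coordinate hyperplanes. As long as the signs have agreed, the finite-sample orbit is within $t\eta\|\Sigma\|^{1/2}\Delta$ of it, on the event of Lemma 1. The signs therefore agree while this quantity is below $c''$. This proves part 2. ∎

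### 5.4 Trapping near the Factor Space

By (4), an iterate that is not aligned with the teacher increases $\langle w^*,x^t\rangle$. For the covariance (2), almost all of the resulting growth lies in the range of $G$. Sign patterns of vectors near that range are nearly orthogonal to $w^*$, and they are never aligned with it well enough to stop the growth.

Let $H=[G,g]\in\mathbb R^{n\times(r+1)}$. For a unit vector $u\in\mathbb R^{r+1}$ and $w$ in the convex hull of $\mathbb Q_1$, define
$$\operatorname{gap}(w,u)=\frac{\|Hu\|_1}{\sqrt n}-\langle w,Hu\rangle=\sum_j|(Hu)_j|\,\big|\mathcal Q(Hu)_j-w_j\big|. \tag{12}$$
This is affine in $w$. When $\|H\|\le2$, it is $4$-Lipschitz in $u$.

**Lemma 4.** *In the setting of Theorem 3, with probability at least $1-e^{-c(\alpha,\delta)n}$, we have $\|H\|\le2$, $\frac\delta2I\preceq D\preceq2\delta I$, and the following for all $w\in\mathbb Q_1$ and all unit vectors $u$.*

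*(a)* $\ \|H^\top w-\sqrt{2/\pi}\,u\|+|\langle w,w^*\rangle|\le C\big(\operatorname{gap}(w,u)+\sqrt\alpha\big)^{1/2}$.

*(b) If $\operatorname{gap}(w,u)\le\alpha^2$ or $w=\mathcal Q(0)$, then $\min_{s\in\mathbb R}\|G^\top(w^*-sw)\|\ge\alpha^3/2$.*

*Proof of Theorem 3.* Work on the event of Lemma 4, and rescale to $\Sigma=GG^\top+D$. Then $\frac\delta2I\preceq\Sigma\preceq5I$, which proves part 1. Apply Lemma 1 conditionally on $H$. The bound on $N$ gives $\Delta\le\alpha^9$.

**Step 1: The latent weights stay near the range of $H$.** Set $a(w)=(G^\top\hat w,0)\in\mathbb R^{r+1}$, and define
$$h^0=(0,\dots,0,s),\qquad h^t=h^{t-1}+\eta_t\big(a(w^*)-a(w^{t-1})\big),\qquad S_t=\sum_{i\le t}\eta_i .$$
We have $x^0=Hh^0$ and $F(w)=H(a(w^*)-a(w))+D(\hat w^*-\hat w)$. Also $\|D\hat w\|\le\|D\|^{1/2}\|\hat w\|_\Sigma\le\sqrt{2\delta}$. Hence
$$\|x^t-Hh^t\|\le C\alpha^9S_t. \tag{13}$$

**Step 2: Every iterate is trapped.** We show by induction that, for all $t\ge1$,
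$$\|h^t\|\ge c\alpha^6S_t,\qquad\operatorname{gap}(w^t,u^t)\le\alpha^2,\qquad\text{where }u^t:=h^t/\|h^t\|. \tag{14}$$
Lemma 4(b) applies to $w^0$, which either equals $\mathcal Q(0)$ or has gap zero with the last basis vector. Suppose it applies to $w^0,\dots,w^{t-1}$. By (4), for $i<t$ and small $\alpha$,
$$\langle w^*,F_N(w^i)\rangle\ge\frac{\alpha^6}{8\sqrt5}-\sqrt5\,\alpha^9\ge\frac{\alpha^6}{20}.$$
Thus $\|x^t-x^0\|\ge\alpha^6S_t/20$. By (13) and $\|H\|\le2$, we get $\|h^t-h^0\|\ge\alpha^6S_t/50$. Since $h^t-h^0$ is orthogonal to $h^0$, the first part of (14) follows.

The vector $w^t$ maximizes $\langle\cdot,x^t\rangle$ over $\mathbb Q_1$. Therefore
$$\operatorname{gap}(w^t,u^t)\le2\|x^t-Hh^t\|/\|h^t\|\le C\alpha^3\le\alpha^2,$$
which completes the induction. Lemma 4(a) now gives $|\langle w^t,w^*\rangle|\le C\alpha^{1/4}$ for all $t\ge1$.

**Step 3: The direction $u^t$ settles.** Since $\|h^t\|\to\infty$, the last coordinate of $u^t$ tends to zero. Lemma 4(a) and $\|w\|_\Sigma^2=\|G^\top w\|^2+O(\delta)$ then give $\|a(w^t)-u^t\|\le C\alpha^{1/4}$ for large $t$. Lemma 4(b) implies $\|G^\top w^*\|\ge\alpha^3/2$, so $a(w^*)$ is within $C\delta/\alpha^6$ of a unit vector $u^*$. Hence, for a suitable $\beta=C\alpha^{1/4}<1$ and all large $t$,
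$$h^{t+1}=h^t+\eta_{t+1}(u^*-u^t+e^t),\qquad\|e^t\|\le\beta/8.$$

Let $\Psi_t=(1-\beta)\|h^t\|-\langle h^t,u^*\rangle$. The inequality $\|h+y\|\le\|h\|+\langle h,y\rangle/\|h\|+\|y\|^2/(2\|h\|)$ yields
$$\Psi_{t+1}-\Psi_t\le\eta_{t+1}\Big(-(2-\beta)\big(1-\langle u^t,u^*\rangle\big)+\beta/4+o(1)\Big).$$
If $\Psi_t>0$, then $1-\langle u^t,u^*\rangle>\beta$, so for large $t$ this increment is negative. All increments are bounded, so $\Psi_t$ is bounded above. Dividing by $\|h^t\|\to\infty$ gives $\liminf_t\langle u^t,u^*\rangle\ge1-\beta$. Thus $\|u^t-u^*\|\le2\sqrt\beta$ for large $t$.

**Step 4: Rounding the average.** By (14) and Step 3, $\operatorname{gap}(w^t,u^*)\le C\alpha^{1/8}$ for large $t$. Since the gap is affine, a bound of the same form holds for $\overline w^T$ when $T$ is large. Replacing $\overline w^T$ by $\mathcal Q(\overline w^T)$ at most doubles each term of the sum in (12). Lemma 4(a) then gives $|\langle\mathcal Q(\overline w^T),w^*\rangle|\le C\alpha^{1/16}$. ∎

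## 6 Concluding Remarks

The recovery guarantee of [9] extends to all Gaussian covariances of condition number at most $9$, and to no larger bound on the condition number, even for normalized features. For sufficiently anisotropic factor models, the method fails to recover typical teachers from the usual initializations, however many samples are supplied.

Two questions remain open. The time $T_0$ in Theorem 1 comes from compactness, and we have no rate for it. We also have not found the smallest condition number at which a randomly initialized finite-sample run can fail forever with high probability. Theorems 1 and 3 place it between $9$ and a large universal constant.

## References

[1] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.

[2] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

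[3] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NeurIPS, 2015.

[4] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. Ann. Appl. Probab. 5, 1995.

[5] T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri, V. Partovi Nia. Demystifying and generalizing BinaryConnect. NeurIPS, 2021.

[6] A. Eamaz. Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260.

[7] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[8] Y. Ichikawa, S. Kashiwamura, A. Sakata. High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693.

[9] H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.

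[10] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] Z. Long, P. Yin, J. Xin. Recurrence of optimum for training weight and activation quantized networks. arXiv:2012.05529.

[12] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[13] Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. Discrete Comput. Geom. 51, 2014.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, J. Xin. Understanding straight-through estimator in training activation quantized neural nets. ICLR, 2019.

# Supplementary Materials

## A Concentration Bound for the STE-Gradient

*Proof of Lemma 1.* The mean is computed as in the white case [9, 11]. The noise term has mean zero. So do the terms involving two different rows, because $\mathbb E\theta(z^\top w)=\mathbb E\theta(z^\top w^*)=1/2$. For a single row, the symmetry $z\mapsto-z$ and the identity $\mathbb E[z\,\theta(z^\top w)]=\Sigma\hat w/\sqrt{2\pi}$ give
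$$\mathbb E\big[z\,1\{z^\top w\ge0>z^\top w^*\}\big]=\tfrac12\mathbb E\big[z\big(\theta(z^\top w)-\theta(z^\top w^*)\big)\big]=\frac{\Sigma(\hat w-\hat w^*)}{2\sqrt{2\pi}}.$$
Summing with weights $v_j^2$ proves $\mathbb EF_N=F$.

Fix $w$ and a unit vector $u$. The variable $u^\top Z^\top(\theta(Zw)\odot v)$ is bounded in absolute value by $\sum_j|v_j||z_j^\top u|$, so its sub-Gaussian norm is at most $C\|v\|_1\|\Sigma\|^{1/2}$. The residual $v^\top\theta(Zw)-y$ has sub-Gaussian norm at most $C(\|v\|_1+K_\xi)$. Their product is sub-exponential, and Bernstein's inequality [14, Section 2.8] gives
$$\mathbb P\big(|\langle u,F_N(w)-F(w)\rangle|>t\nu\|\Sigma\|^{1/2}\big)\le2e^{-cN\min\{t,t^2\}}.$$
Take $t=C\sqrt{n/N}$ and use $N\ge n$. A union bound over the $2^n$ choices of $w$ and a $\frac12$-net of at most $5^n$ unit vectors finishes the proof. ∎

## B Sign Patterns near a Random Subspace

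*Proof of Lemma 4.* The bound on $D$ follows from Bernstein's inequality for the $n$ variables $(GG^\top)_{jj}\sim\chi_r^2/n$. The bound on $H$ follows from the estimate
$$\mathbb P\big(\|H\|>1+\sqrt{(r+1)/n}+t\big)\le2e^{-cnt^2}$$
of [14, Section 7.3]. Below, $\zeta$ is a standard normal variable.

**Part (a).** Let $\varphi(y,s)=\|Hy+sw^*\|_1/\sqrt n$. This is an average of $n$ independent terms, with mean $\bar\varphi(y,s)=\mathbb E\big|\|y\|\zeta+s\big|$. Symmetrization and the contraction principle [10, Lemma 6.3 and Theorem 4.12], each costing a factor $2$, give
$$\mathbb E\sup_{\|y\|\le2,\,|s|\le1}|\varphi-\bar\varphi|\le\frac4n\Big(2\sqrt{n(r+1)}+\sqrt n\Big)\le C\sqrt\alpha .$$
The supremum is a $(2/\sqrt n)$-Lipschitz function of the standard Gaussian matrix $\sqrt nH$. By Gaussian concentration, it is at most $C\sqrt\alpha$ with probability at least $1-e^{-\alpha n}$.

For $b>0$, the function $s\mapsto\mathbb E|b\zeta+s|$ is even and has second derivative at most $\sqrt{2/\pi}/b$. Also $\|u+y\|\le1+\langle u,y\rangle+\|y\|^2/2$. Hence, for $\|(y,s)\|\le1/2$,
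$$\bar\varphi(u+y,s)\le\sqrt{2/\pi}\,(1+\langle u,y\rangle)+\|(y,s)\|^2.$$
Now use $\langle w,H(u+y)+sw^*\rangle\le\varphi(u+y,s)$ and $\langle w,Hu\rangle=\varphi(u,0)-\operatorname{gap}(w,u)$. With $q=\big(H^\top w-\sqrt{2/\pi}\,u,\ \langle w,w^*\rangle\big)$, these give
$$\langle q,(y,s)\rangle\le\operatorname{gap}(w,u)+C\sqrt\alpha+\|(y,s)\|^2.$$
Since $\|q\|\le4$, we may take $(y,s)=q/8$. This proves (a).

**Part (b).** Fix an $\alpha^2$-net of the unit sphere of $\mathbb R^{r+1}$ with at most $(3/\alpha^2)^{r+1}$ points. On the events above, $\operatorname{gap}(w,u)\le\alpha^2$ implies that $|\langle w,w^*\rangle|\le1/2$ and that $\operatorname{gap}(w,u')\le5\alpha^2$ for some net point $u'$.

Fix $u'$, and write $Hu'=(\zeta_j)_j/\sqrt n$ with independent standard normal $\zeta_j$. If $w$ differs from $\mathcal Q(Hu')$ exactly on the set $S$, then $\operatorname{gap}(w,u')=\frac2n\sum_{j\in S}|\zeta_j|$. Markov's inequality, summed over $S$, gives
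$$\sum_{w\in\mathbb Q_1}\mathbb P\big(\operatorname{gap}(w,u')\le5\alpha^2\big)\le e^{5\alpha n/2}\big(1+\mathbb Ee^{-|\zeta|/\alpha}\big)^n\le e^{7r/2}, \tag{15}$$
because $\mathbb Ee^{-|\zeta|/\alpha}\le\alpha$.

Let $P\in\mathbb R^{r\times(r-1)}$ have orthonormal columns that are orthogonal to the vector formed by the first $r$ entries of $u'$. Then $GP$ is independent of $Hu'$. For a fixed $w$ with $|\langle w,w^*\rangle|\le1/2$, decomposing $w^*$ along $w$ and its orthogonal complement shows that
$$\min_s\|G^\top(w^*-sw)\|^2\ge\min_s\|P^\top G^\top(w^*-sw)\|^2\sim\big(1-\langle w,w^*\rangle^2\big)\frac{\chi^2_{r-2}}n .$$
The last variable is below $\alpha^6/4$ only if $\chi^2_{r-2}\le\alpha^5(r-2)$. By the Chernoff bound $\mathbb P(\chi_k^2\le tk)\le(et)^{k/2}$ for $0<t<1$, this has probability at most $(e\alpha^5)^{(r-2)/2}$.

By independence and (15), the union bound over all pairs $(u',w)$ is at most
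$$(3/\alpha^2)^{r+1}\,e^{7r/2}\,(e\alpha^5)^{(r-2)/2}\le3\alpha^{-7}\big(3e^4\sqrt\alpha\big)^r.$$
This is exponentially small in $n$ when $\alpha_0$ is small enough. The single vector $w=\mathcal Q(0)$ is covered by the same chi-square estimate, since $|\langle\mathcal Q(0),w^*\rangle|\le1/2$ by hypothesis. ∎
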